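\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{\bf Counting Equilibria and Bounding Convergence Times in Planar
Formation Control with Triangulated Laman Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Belabbas and Ba\c sar showed that monotone attraction/repulsion laws
steer almost every planar formation on a triangulated Laman graph to a target
configuration. They assumed that the target distances satisfy the strict
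triangle inequalities and that the potential is an equivariant Morse function.
Their theorem counts only the stable equilibria, and it does not bound the time
spent near the others. We address both questions for the same graphs and laws,
without either assumption. We prove an exact identity for the critical orbits.
It implies that $N$ agents have between $3^{N-2}$ and $5^{N-2}$ critical
orbits, of which at most $\binom{N-2}{k}3^k2^{N-2-k}$ have $k$ unstable
directions. On every triangulated Laman graph, each bound is attained by
suitable laws and target distances. Next, within any compact set, the volume of
initial conditions whose potential is still more than $\eps$ above the minimum
at time $t$ decays exponentially in $t$. Finally, suppose that the laws and the
target distances obey uniform quantitative bounds. Then a random disturbance of
sufficiently small amplitude $\sigma$ brings the potential within $\eps$ of the
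minimum from \emph{every} initial condition, in expected time polynomial in
$N$, $1/\eps$, $\log(1/\sigma)$ and the initial potential.
\end{abstract}

\section{Introduction}

In distance-based formation control, mobile agents sit at the vertices of a
graph, and each agent tries to keep prescribed distances from its neighbors. A
configuration that meets all the prescribed distances is a target
configuration. The usual decentralized laws have other equilibria as well. To
assess such a law, one needs to know whether the undesired equilibria are
stable, how many there are, and how long they can delay the agents.

Chen, Belabbas and Ba\c sar \cite{CBB1,CBB2} answered the first question for
triangulated Laman graphs. Suppose that the target distances satisfy the strict
triangle inequalities and that the potential is an equivariant Morse function.
They proved that the stable critical orbits are exactly the $2^{N-2}$ orbits of
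target configurations, and that these attract almost all initial conditions.
Chen \cite{Chen} showed that the Morse assumption, which includes finiteness of
the set of critical orbits, holds generically. Locating or counting the
unstable orbits is singled out as a difficulty in \cite[Remark~2]{CBB2}, and
these results do not bound the convergence time. The present paper answers the
second question for these graphs and gives two answers to the third.

The model is the one in \cite{CBB1,CBB2}. Take an undirected graph $G=(V,E)$
with $V=\{1,\dots,N\}$. Agent $i$ has position $x_i\in\R^2$. An edge $e=(i,j)$
has length $d_e=d_{ij}=\|x_i-x_j\|$, a {\bf target distance} $\bar d_e>0$, and
a control law $f_e=f_{ij}=f_{ji}$ that vanishes at $\bar d_e$. The agents move
according to
\begin{equation}\label{MODEL}
\dot x_i=\sum_{j:\,(i,j)\in E}f_{ij}(d_{ij})\,(x_j-x_i),\qquad i=1,\dots,N.
\end{equation}
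We count the equilibria of \eqref{MODEL} by index, and we replace
almost-everywhere convergence by an exponential tail bound. Under quantitative
bounds on the laws and targets, we then show that a small random disturbance
takes the agents past the exponentially many saddles in polynomial expected
time.

Several lines of earlier work are related. Local stability is treated in
\cite{KBF} and, through the dynamics of the edge lengths, in \cite{TZDS}.
Counting problems are studied on the line in \cite{AH} and by Morse theory in
\cite{HA}. Recent global results concern trees \cite{Trees}, controllers with
internal states \cite{ZWG}, or complete graphs in a relaxed dimension
\cite{CMRB,YZ}. Perturbations have been used before to move formations away
from undesired equilibria \cite{TW}.

Our proofs borrow two ideas. The first is that the realizable edge lengths of a
triangulated Laman graph form a convex set. This is familiar from the theory of
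Cayley configuration spaces \cite{SG}. The second is the coupling argument by
which Jin et al.\ \cite{Jin} show that perturbed gradient descent leaves saddle
points quickly. That argument needs quantitative control of the saddles, which
we establish here. We also note that our count of the \emph{line} equilibria is
implicit in the three-way recursion of \cite{Chen}.

Section II sets up the control laws and the potential. Section III states the
main theorems, derives the counting formula from the cone of edge lengths, and
proves the theorems. Section IV concludes. Two proofs are deferred to the
Appendix.

\section{Preliminary Results}

\subsection{The control laws and the disturbance}

Let $G$ be connected. The configuration space $P_G$ consists of all
$p=(x_1,\dots,x_N)\in\R^{2N}$ in which adjacent agents have distinct positions.
Write $\R_+=(0,\infty)$ and $g_e(x):=xf_e(x)$. As in \cite{CBB1}, we say that
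$f_e\in\cU$ if $f_e\in C^1(\R_+,\R)$ and
\begin{itemize}
\item[C1.] $g_e'>0$ on $\R_+$, and $g_e(\bar d_e)=0$;
\item[C2.] $\int_x^1g_e(t)\,dt\to-\infty$ as $x\to0$.
\end{itemize}
We assume $f_e\in\cU$ throughout. Only for bounds that are uniform in $N$ do we
add the following condition, with a fixed $\Lambda\ge2$:
\begin{itemize}
\item[C3.] $\Lambda^{-1}\le\bar d_e\le\Lambda$, $g_e$ is $C^2$, and for all
$x>0$,
\[
g_e'(x)\ge\Lambda^{-1}x^{-2},\qquad
g_e'(x)+|g_e''(x)|\le\Lambda\,(x+1/x)^{\Lambda}.
\]
\end{itemize}
The example $f_e(x)=1-\bar d_e^{\,2}/x^2$ of \cite{CBB1} satisfies C3 with
$\Lambda=4R^2$ when the target distances lie in $[1/R,R]$.

The {\bf disturbed system} is obtained by adding an input $w(t)\in\R^{2N}$ to
\eqref{MODEL}. For $j=0,1,\dots$, the input is constant on $[j,j+1)$ and
uniformly distributed on the cube $[-\sigma_j,\sigma_j]^{2N}$, independently
for different $j$. The {\bf amplitudes} $\sigma_j$ are deterministic. Each
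agent can thus generate its own input without communication.

\subsection{The potential function and its critical orbits}

Let $\ell:P_G\to\R_+^E$ send a configuration to its edge lengths, and set
\[
\Psi(d):=\sum_{e\in E}\int_{\bar d_e}^{d_e}g_e(x)\,dx,\qquad
\Phi:=\Psi\circ\ell .
\]
By C1 and C2, $\Psi$ is nonnegative, its Hessian is positive definite, and its
sublevel sets are compact subsets of $\R_+^E$. System \eqref{MODEL} is
$\dot p=-\nabla\Phi(p)$. For the disturbed system, expanding
$\|w\|^2=\|\dot p+\nabla\Phi\|^2$ gives
\begin{equation}\label{ENERGY}
\dot\Phi=\tfrac12\|w\|^2-\tfrac12\|\dot p\|^2-\tfrac12\|\nabla\Phi\|^2,
\qquad\text{where }\tfrac12\|w\|^2\le N\sigma_j^2\text{ on }[j,j+1).
\end{equation}
So $\Phi$ is bounded on bounded time intervals, and the solutions of both
systems exist in $P_G$ for all $t\ge0$.

The function $\Phi$ is invariant under the group $SE(2)$ of rotations and
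translations. Every orbit meets the set
\[
Z:=\{p\in P_G\mid x_1=0,\ x_2\in\R_+\times\{0\}\}
\]
exactly once. We regard $Z$ as an open subset of $\R^{2N-3}$. Then $P_G$ is
diffeomorphic to $SE(2)\times Z$, and the sublevel sets of $\Phi|_Z$ are
compact. Define the {\bf excess potential} by $\cE:=\Phi-\min\Phi$, and call
$p$ {\bf optimal} if $\cE(p)=0$. If target configurations exist, they are
exactly the optimal ones.

A {\bf critical orbit} $\cO$ is an orbit of equilibria. Let $H_p$ be the
Hessian of $\Phi$ at $p$. The {\bf index} $k(\cO)$ is the number of negative
eigenvalues of $H_p$ for $p\in\cO$, that is, the number of unstable directions.
The orbit is nondegenerate if $\dim\ker H_p=3$, and exponentially stable if in
addition $k(\cO)=0$.

We will use the following elementary cone estimate near saddles.

\begin{lem}\label{CONE}
Let $A$ be a symmetric operator on a Euclidean space, and let $\lambda\in\R$ be
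at distance at least $\gamma$ from its spectrum. Put
$Q(\xi):=\langle\xi,(A-\lambda)\xi\rangle$. If
$\|\dot\xi-A\xi\|\le\gamma\|\xi\|$ on $[0,t]$, then
$Q(\xi(t))\ge e^{2\lambda t}Q(\xi(0))$.
\end{lem}

\begin{proof}
We have $\dot Q-2\lambda Q=2\|(A-\lambda)\xi\|^2
+2\langle(A-\lambda)\xi,\dot\xi-A\xi\rangle$. This is nonnegative because
$\|(A-\lambda)\xi\|\ge\gamma\|\xi\|$.
\end{proof}

\section{Triangulated Laman Graphs, the Cone of Edge Lengths and the Counting
Formula}

\subsection{Triangulated Laman Graphs}

A {\bf triangulated Laman graph} is built from the edge $(1,2)$ by adding the
vertices $3,\dots,N$ in turn. Each new vertex is joined to both ends of an
existing edge. We call that edge the {\it base} of the new triangle, and the
two new edges its {\it legs}. From now on $G$ is such a graph, $N\ge3$, and
\[
n:=N-2
\]
is its number of triangles. A triangle is {\it flat} in $p$ if its three agents
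are collinear. Let $s(\cO)$ be the number of flat triangles of an orbit $\cO$.
The orbits with $s=0$ are called strongly rigid in \cite{CBB1}, and those with
$s=n$ consist of line configurations.

Our first main result concerns the undisturbed system.

\begin{theorem}\label{MAIN}
Let $G$ be a triangulated Laman graph, let the target distances be arbitrary
positive numbers, and let $f_e\in\cU$ for all $e$. Then \eqref{MODEL} has
finitely many critical orbits, each with $k(\cO)\le s(\cO)$, and the polynomial
identity
\begin{equation}\label{COUNT}
\sum_{\cO\ \mathrm{critical}}z^{k(\cO)}\,(2+z)^{s(\cO)-k(\cO)}=(2+3z)^n
\end{equation}
holds. Moreover:
\begin{itemize}
\item[1.] At most $\binom nk3^k2^{n-k}$ critical orbits have index $k$, and
exactly $3^n$ critical orbits consist of line configurations. The total number
therefore lies between $3^n$ and $5^n$. On every $G$, each of these bounds is
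attained by suitable laws and target distances.
\item[2.] A critical orbit has index zero if and only if it is optimal. If the
target distances satisfy the strict triangle inequalities, the optimal orbits
are the $2^n$ target orbits. They are then exponentially stable, and they are
the only strongly rigid critical orbits.
\item[3.] For every compact $K\subset P_G$ and $\eps>0$ there is a constant
$C$, depending on $K$, $\eps$ and the system, such that
\[
\operatorname{vol}\{p(0)\in K\mid \cE(p(t))>\eps\}\le Ce^{-t/C}
\qquad\text{for all }t\ge0.
\]
In particular, almost every solution converges to an optimal orbit.
\end{itemize}
\end{theorem}

We call \eqref{COUNT} the {\bf counting formula}. Parts 2 and 3 contain the
main theorem of \cite{CBB1,CBB2}, whose count $2^n$ is the constant term of
\eqref{COUNT}. For three agents, the formula reads $1+1+z+z+z=2+3z$ when the
strict triangle inequalities hold, and $(2+z)+z+z=2+3z$ when they do not.

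Line configurations remain line configurations under \eqref{MODEL}, so in
general not every solution can approach an optimal orbit. Our second main
result shows that a small disturbance removes all exceptions and gives a
polynomial bound.

\begin{theorem}\label{TIME}
For each $\Lambda\ge2$ there is a constant $C=C(\Lambda)$ with the following
property. Let $G$ be a triangulated Laman graph, and let C1--C3 hold on every
edge. Let $0<\eps\le1$ and $0<\sigma\le(\eps/N)^C$, and let
$\sigma^2\le\sigma_j\le\sigma$ for all $j$. Start the disturbed system at any
$p(0)\in P_G$, and let $T_\eps$ be the first time at which $\cE\le\eps$.
\begin{itemize}
\item[1.] We have
\[
\mathbb E[T_\eps]\le(N/\eps)^C\,\cE(p(0))\,\log^2(1/\sigma).
\]
\item[2.] Suppose also that
$\bar d_{vi}+\bar d_{vj}-\bar d_{ij}\ge1/\Lambda$ whenever $v,i,j$ form a
triangle, and take $\eps=1/(288\Lambda^5)$. Then for all $t\ge T_\eps$,
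\[
\Phi(p(t))\le\eps\,e^{-(t-T_\eps)/(CN^4)}+CN^5\sigma^2 .
\]
\end{itemize}
\end{theorem}

In the setting of part 2, take $\sigma$ to be a suitable power of $\eps'/N$.
Then any accuracy $\Phi\le\eps'\le1$ is reached, and kept, after an expected
time polynomial in $N$, $\Phi(p(0))$ and $\log(1/\eps')$. The amplitudes can
also be chosen with no knowledge of the formation.

\begin{cor}\label{UNIV}
Let $G$ be a triangulated Laman graph, let C1--C3 hold, and let
$\sigma_j=\exp(-j^{1/3})$. From every $p(0)\in P_G$, the disturbed system
converges almost surely to an optimal orbit. More precisely, there is
$C=C(\Lambda)$ such that for all $\eps,\delta\in(0,1]$, with probability at
least $1-\delta$,
\[
\cE(p(t))\le\eps\qquad\text{for all }
t\ge\Big(\frac{N(1+\cE(p(0)))}{\eps\delta}\Big)^{C}.
\]
\end{cor}

\subsection{The Cone of Edge Lengths}

A {\bf corner} $c$ is a triangle of $G$ with one marked vertex. If $v$ is the
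marked vertex and $i,j$ are the other two, the {\bf slack} of $c$ is the linear
function
\[
a_c(d):=d_{vi}+d_{vj}-d_{ij}.
\]
It vanishes at $\ell(p)$ exactly when $x_v$ lies between $x_i$ and $x_j$.
Define
\[
\cK:=\{d\in\R_+^E\mid a_c(d)\ge0\text{ for all }c\},\qquad
S(d):=\{c\mid a_c(d)=0\}.
\]
A {\bf pattern} is a set of corners with at most one corner from each triangle.
Two slacks of the same triangle add up to twice an edge length, so $S(d)$ is
always a pattern.

\begin{lem}\label{FOLD}
\begin{enumerate}
\item The map $\ell$ sends $P_G$ onto the convex cone $\cK$, and $\ell^{-1}(d)$
consists of $2^{n-|S(d)|}$ orbits.
\item Let $p\in Z$ and $S=S(\ell(p))$. Omit one leg from each flat triangle,
and let $y$ be the vector of the remaining edge lengths. Then
$(y,(a_c)_{c\in S})$ is a linear coordinate system on $\R^E$. Near $p$ there
are smooth functions $h_c$, $c\in S$, with $a_c\circ\ell=h_c^2$, such that
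$(y,h)$ is a coordinate system on $Z$.
\end{enumerate}
\end{lem}

\begin{proof}
Clearly $\ell(P_G)\subset\cK$. Given $d\in\cK$, build a point of $Z$ by placing
the vertices in order. A new vertex has one possible position if its triangle
is flat, and two otherwise. This proves the first statement.

An omitted leg has coefficient $\pm1$ in the slack of its triangle. The omitted
lengths can therefore be recovered one at a time from $(y,(a_c)_{c\in S})$,
which is thus a linear coordinate system.

For a vertex $v\ge3$ with base $(i,j)$, let $(\alpha_v,\beta_v)$ be the
coordinates of $x_v-x_i$ along and perpendicular to $x_j-x_i$. Together with
$d_{12}$, these are smooth coordinates on $Z$. We replace them pair by pair. If
the triangle of $v$ is not flat, we use $(d_{vi},d_{vj})$, whose gradients with
respect to $(\alpha_v,\beta_v)$ are independent. Suppose instead that it has a
corner $c\in S$, that its other corners are $c'$ and $c''$, and that $(v,j)$ is
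the omitted leg. By Heron's formula,
\[
4d_{ij}^2\beta_v^2=(d_{ij}+d_{vi}+d_{vj})\,a_c\,a_{c'}\,a_{c''}.
\]
Hence $a_c=h_c^2$ for the function
$h_c:=2d_{ij}\beta_v/\sqrt{(d_{ij}+d_{vi}+d_{vj})a_{c'}a_{c''}}$, which is
smooth near $p$. We use $(d_{vi},h_c)$. At $p$ we have $\beta_v=0$, so the
Jacobian of this pair with respect to $(\alpha_v,\beta_v)$ is diagonal and
invertible. Since $d_{ij}$ depends only on earlier coordinates, the full
Jacobian is block triangular with invertible diagonal blocks.
\end{proof}

\subsection{The Counting Formula}

The index formula of \cite{CBB1,CBB2} reduces the index of an orbit to the
indices of its line sub-configurations. The next result computes it directly.

\begin{pro}\label{INDEX}
A configuration $p$ with $d=\ell(p)$ is an equilibrium if and only if
\begin{equation}\label{KKT}
\nabla\Psi(d)=\sum_{c\in S(d)}\mu_c\nabla a_c
\end{equation}
for some real numbers $\mu_c$, which are then unique. In this case the index is
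the number of negative $\mu_c$, and $\dim\ker H_p-3$ is the number of zero
$\mu_c$.
\end{pro}

\begin{proof}
We may take $p\in Z$. In the coordinates of Lemma \ref{FOLD}, we have
$\Phi|_Z=\Psi(y,(h_c^2)_{c\in S})$, and $h=0$ at $p$. So $p$ is critical if and
only if $\partial_y\Psi=0$. This is \eqref{KKT}, with
$\mu_c=\partial\Psi/\partial a_c$. At $h=0$ the Hessian is block diagonal. One
block is the positive definite matrix $\partial_y^2\Psi$, and the other is
$\operatorname{diag}(2\mu_c)$. The factor $SE(2)$ adds three zero eigenvalues.
Finally, the signature of the Hessian at a critical point does not depend on
the coordinates.
\end{proof}

Call $d\in\cK$ {\it critical} if \eqref{KKT} holds, and in that case let
$U(d):=\{c\in S(d)\mid\mu_c<0\}$. We can now locate every equilibrium by convex
minimization.

\begin{pro}\label{FACE}
For each pattern $F$, the function $\Psi$ has a unique minimizer $d^F$ on the
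face $\cK_F:=\{d\in\cK\mid a_c(d)=0\text{ for }c\in F\}$. A point $d\in\cK$
equals $d^F$ if and only if it is critical and
\begin{equation}\label{INTERVAL}
U(d)\subseteq F\subseteq S(d).
\end{equation}
\end{pro}

\begin{proof}
The face is nonempty, since each new vertex can be placed on the line of its
base so as to flatten any prescribed corner. It is convex and closed in
$\R_+^E$. As $\Psi$ is strictly convex with compact sublevel sets, there is a
unique minimizer. The constraints are linear, so the Karush--Kuhn--Tucker
conditions are necessary and sufficient. They say that $F\subseteq S(d)$, and
that \eqref{KKT} holds with $\mu_c\ge0$ for $c\notin F$.
\end{proof}

\begin{cor}\label{FORMULA}
There are finitely many critical orbits, and \eqref{COUNT} holds.
\end{cor}

\begin{proof}
Every critical $d$ equals $d^{S(d)}$, so there are finitely many. By
Proposition \ref{FACE}, the intervals \eqref{INTERVAL} partition the set of
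patterns. Summing $(z/2)^{|F|}$ over all patterns gives
\[
(1+3z/2)^n=\sum_{d\ \mathrm{critical}}(z/2)^{|U(d)|}(1+z/2)^{|S(d)|-|U(d)|}.
\]
Multiply by $2^n$. By Lemma \ref{FOLD} and Proposition \ref{INDEX}, each
critical $d$ corresponds to $2^{n-|S(d)|}$ critical orbits, all with $k=|U(d)|$
and $s=|S(d)|$. The result is \eqref{COUNT}.
\end{proof}

The following examples are constructed in the Appendix. The third shows that the
growth rate $3^n$ also occurs under the strict triangle inequalities.

\begin{pro}\label{SHARP}
With laws $f_e(x)=\theta_e(1-\bar d_e^{\,2}/x^2)$, the gains $\theta_e>0$ and
the target distances can be chosen so that the number of critical orbits is
\begin{enumerate}
\item $5^n$, on any given $G$, with the strict triangle inequalities satisfied;
\item $3^n$, on any given $G$, with the triangle inequalities violated;
\item $3^{n+1}-2^{n+1}$, on some $G$ with $n$ triangles, with the strict
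triangle inequalities satisfied.
\end{enumerate}
\end{pro}

\subsection{Uniform Estimates near the Saddles}

In this subsection C3 holds, and all constants depend only on $\Lambda$. We
first show that a small gradient forces moderate edge lengths, whatever the
value of the potential.

\begin{lem}\label{APRIORI}
There is a constant $C_0>0$ such that, with $d_-:=N^{-C_0}$ and
$d_+:=2\Lambda N$, the following holds. If
$\|\nabla\Phi(p)\|\le1/(2\Lambda^2\sqrt N)$, then every edge length of $p$ lies
in $[d_-,d_+]$.
\end{lem}

\begin{proof}
By C3, $g_e(x)\ge\Lambda^{-1}(1/\bar d_e-1/x)$ for $x\ge\bar d_e$, and the
reverse inequality holds for $x\le\bar d_e$.

Fix an edge $e$ and a unit vector $\nu$ parallel to it. Take a line
perpendicular to $\nu$ that separates the ends of $e$ and contains no agent.
Pair $\nabla\Phi(p)$ with the displacement that moves the agents on the
positive side by $\nu$ and fixes the others. This gives
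\begin{equation}\label{CUT}
\Big|\sum_{e'\text{ crossing the line}}\omega_{e'}\,g_{e'}(d_{e'})\Big|
\le\frac1{2\Lambda^2},\qquad 0<\omega_{e'}\le1,\quad\omega_e=1,
\end{equation}
where $\omega_{e'}$ is the cosine of the acute angle between $e'$ and $\nu$.

Suppose $d_e>d_+$. Then the projections of the agents on $\nu$ leave a gap
wider than $2\Lambda$ between the ends of $e$. Put the line in this gap. Every
crossing edge is longer than $2\Lambda$, so $g_{e'}(d_{e'})>1/(2\Lambda^2)$,
contradicting \eqref{CUT}.

So all lengths are at most $d_+$. By C3, all forces $g_{e'}(d_{e'})$ are then
at most a fixed power of $N$. Now \eqref{CUT} bounds $-g_e(d_e)$ above by a
fixed power of $N$, and the first sentence of the proof does the same for
$1/d_e$.
\end{proof}

The lemma applies in particular to the optimal length vector $d^\emptyset$.
Given any $p$ with $d=\ell(p)$, define a path $p_u$, $u\in[0,1]$, with $p_0=p$
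and
\[
\ell(p_u)=(1-u)d+u\,d^\emptyset\in\cK .
\]
To do so, keep $x_1$ and the direction of the edge $(1,2)$ fixed. Place each
further vertex on the same side of its base as in $p$, choosing one side once
and for all if the triangle is flat in $p$. By convexity of $\Psi$,
\begin{equation}\label{DESCENT}
\cE(p_u)\le(1-u)\,\cE(p).
\end{equation}

The {\it chain} of an edge consists of the triangle having it as a leg, the
triangle having that triangle's base as a leg, and so on down to the edge
$(1,2)$. The direction of a leg is that of its base, plus or minus an interior
angle, plus a multiple of $\pi$. Hence the direction of an edge in $p_u$ is a
constant plus a signed sum of interior angles, one from each triangle of its
chain. The signs do not depend on $u$.

\begin{lem}\label{PATH}
If all edge lengths of $p$ lie in $[d_-,d_+]$, then $\|p_u-p\|^2\le Du$, where
$D:=36N^5d_+^3/d_-$.
\end{lem}

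\begin{proof}
Consider an interior angle $\vartheta$ with adjacent sides $l_1,l_2$ and
opposite side $l_3$, so that $\cos\vartheta=(l_1^2+l_2^2-l_3^2)/(2l_1l_2)$. By
the triangle inequalities, each of the three partial derivatives of this
expression has absolute value at most $l_3/(l_1l_2)\le2/d_-$ along the path.
Hence $\cos\vartheta$ changes by at most $6ud_+/d_-$. On $[0,\pi]$ we have
$|\cos\vartheta-\cos\vartheta'|\ge2|\vartheta-\vartheta'|^2/\pi^2$, so
$\vartheta$ changes by at most $\pi\sqrt{3ud_+/d_-}$. Each edge vector
therefore changes by at most
\[
ud_++n\pi d_+\sqrt{3ud_+/d_-}\le6Nd_+\sqrt{ud_+/d_-}.
\]
Each agent is joined to agent 1 by fewer than $N$ edges. Summing the squared
displacements of the $N$ agents gives the claim.
\end{proof}

By C3 there is a fixed power $M\ge1/d_-$ of $N$ that bounds the operator norms
of the second and third derivatives of $\Phi$ wherever all edge lengths lie in
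$[d_-/2,2d_+]$. For $0<\eps\le1$ and $0<\sigma\le1/3$, set
\begin{equation}\label{PARAM}
\kappa:=\frac{\eps}{2D},\quad
\gamma:=\frac{\kappa}{32NM},\quad
r:=\frac{\gamma}{2M},\quad
\eta:=\frac{\kappa r}{4},\quad
\tau:=\Big\lceil1+\frac4\kappa\log\frac{8NM}{\kappa\sigma^2}\Big\rceil .
\end{equation}

\begin{pro}\label{SADDLE}
Let $\cE(p)>\eps$, and let $B$ be the closed ball of radius $r$ about $p$.
Suppose $B$ contains a point $q\in P_G$ with $\|\nabla\Phi(q)\|\le\eta$. Then
$B\subset P_G$, $\|H_q\|\le M$, and $\|H_{p'}-H_q\|\le\gamma$ for all
$p'\in B$. Moreover, the largest eigenvalue $\lambda_1$ of $-H_q$ is at least
$\kappa$.
\end{pro}

\begin{proof}
Since $\eta\le\kappa\le1/(2\Lambda^2\sqrt N)$, Lemma \ref{APRIORI} applies to
$q$. The ball of radius $2r$ about $q$ contains $B$, and on it the edge lengths
differ from those of $q$ by at most $2\sqrt2\,r\le d_-/2$. The bound $M$ is
thus valid on this ball, which gives the first three claims. Taylor's formula
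at $q$ also gives $\cE(q)\ge\eps-\eta r-Mr^2/2\ge\eps/2$.

Now follow the path from $q$ up to $u=r^2/D$. By Lemma \ref{PATH},
$\|q_u-q\|\le r$. Translation invariance gives $\lambda_1\ge0$. By
\eqref{DESCENT} and Taylor's formula,
\[
-\kappa r^2\ \ge\ \Phi(q_u)-\Phi(q)\ \ge\
-\eta r-\tfrac12\lambda_1r^2-\tfrac16Mr^3 .
\]
Since $\eta=\kappa r/4$ and $Mr\le\kappa$, we conclude that
$\lambda_1\ge\kappa$.
\end{proof}

The next lemma is a continuous-time version of the coupling argument of
\cite{Jin}. Its proof is in the Appendix.

\begin{lem}\label{ESCAPE}
In the setting of Proposition \ref{SADDLE}, start the disturbed system from $p$
at an integer time $j$ with $\sigma_j\ge\sigma^2$. Then the solution stays in
$B$ throughout $[j,j+\tau]$ with probability at most $1/2$.
\end{lem}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem \ref{MAIN}]
Finiteness and \eqref{COUNT} are Corollary \ref{FORMULA}, and $k\le s$ follows
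from Proposition \ref{INDEX}.

{\it Part 1.} All terms on the left of \eqref{COUNT} have nonnegative
coefficients, and an orbit of index $k$ contributes at least $1$ to the
coefficient of $z^k$. This gives the upper bounds, which add up to $5^n$. By
Proposition \ref{FACE}, each of the $3^n$ patterns $F$ of size $n$ is $S(d)$
for exactly one critical $d$, and this $d$ corresponds to one orbit. These are
the critical orbits of line configurations. Proposition \ref{SHARP} gives
sharpness, since a total of $5^n$ forces equality for every $k$.

{\it Part 2.} A critical $d$ has index zero if and only if $U(d)=\emptyset$. By
\eqref{INTERVAL}, this means $d=d^\emptyset$, the minimizer of $\Psi$ on $\cK$.
Under the strict triangle inequalities, $d^\emptyset=\bar d$ and
$S(\bar d)=\emptyset$. So there are $2^n$ optimal orbits, and they are
nondegenerate by Proposition \ref{INDEX}. Conversely, if $d$ is critical and
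$S(d)=\emptyset$, then $\nabla\Psi(d)=0$, so $d=\bar d$.

{\it Part 3.} Let $\Pi:P_G\to Z$ be the projection along orbits. Since $SE(2)$
acts by isometries, \eqref{MODEL} projects to the $C^1$ vector field
$-\Gamma\,\nabla(\Phi|_Z)$ on $Z$, where $\Gamma=D\Pi\,D\Pi^\top$ is smooth and
positive definite. The set $X:=\{p\in Z\mid\Phi(p)\le\max_K\Phi\}$ is compact
and forward invariant. As $K$ lies in the product of $X$ with a compact subset
of $SE(2)$, it suffices to prove the bound for initial conditions in $X$, with
volume measured in $Z$.

Let $q\in Z$ be one of the finitely many non-optimal equilibria. The
linearization $A$ at $q$ is symmetric for the inner product defined by
$\Gamma(q)^{-1}$. By part 2, its largest eigenvalue $\lambda_1$ is positive.
Let $v$ be a unit eigenvector for $\lambda_1$. Choose $\lambda\in(0,\lambda_1)$
at some distance $\gamma>0$ from the spectrum. In the same inner product,
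choose a closed ball $B_q\subset Z$ about $q$ on which the derivative of the
vector field is within $\gamma$ of $A$. We take these balls pairwise disjoint.

Suppose two solutions differ initially by $\rho v$ and stay in $B_q$ for a time
$u$. By Lemma \ref{CONE}, $(\lambda_1-\lambda)\rho^2e^{2\lambda u}$ is bounded
by a constant. By Fubini's theorem, the points of $B_q$ whose solutions stay in
$B_q$ for a time $u$ thus have volume at most $C_1e^{-\lambda u}$. After
decreasing $\lambda$ and increasing $C_1$, this bound holds for all $q$.

Let $B_q'$ be the concentric open ball of half the radius, and let
$X_\eps:=X\cap\{\cE\ge\eps\}$. The compact set
$X_\eps\setminus\bigcup_qB_q'$ contains no equilibrium, so $\dot\Phi$ is
bounded above there by a negative constant. Hence a solution spends at most a
fixed total time $T_0$ in this set. A {\it visit} begins when the solution is
in the closure of some $B_q'$, and ends when it next reaches the boundary of
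$B_q$. The speed is bounded, so a completed visit spends at least a fixed
positive time in $B_q\setminus B_q'$. Consequently at most a fixed number $J$
of visits begin while the solution is in $X_\eps$.

Let $L\ge0$ bound the absolute value of the divergence on $X$. By Liouville's
formula, the time-$j$ map contracts volumes in $X$ by a factor of at most
$e^{Lj}$. For $m\ge1$, put $u_j:=((L+1)j+m)/\lambda$. Let $Y_m$ be the set of
points of $X$ whose solution stays in a single $B_q$ throughout $[j,j+u_j]$ for
some integer $j\ge0$. Then
\[
\operatorname{vol}Y_m\le\sum_q\sum_{j\ge0}e^{Lj}\,C_1e^{-\lambda u_j}
\le C_2e^{-m}.
\]
For an initial condition outside $Y_m$, a visit that begins at time $t$ ends by
time $\lceil t\rceil+u_{\lceil t\rceil}\le C_3(t+m)$. Within a further time
$T_0$, either the next visit begins or the solution leaves $X_\eps$. Iterating
at most $J$ times, we find that the solution has left $X_\eps$, for good, by
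time $C_4m$. For $t\ge C_4$, take $m=t/C_4$. For smaller $t$, enlarge $C$. This
proves the bound.

It follows that $\cE(p(t))\to0$ for almost every $p(0)$. There are finitely
many optimal orbits, so each such solution converges to one of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TIME}]
{\it Part 1.} Use the parameters \eqref{PARAM}. For some $C_1=C_1(\Lambda)$,
\[
1/r\le(N/\eps)^{C_1},\qquad\tau\le(N/\eps)^{C_1}\log(1/\sigma).
\]
Since $\sigma\log(1/\sigma)\le\sqrt\sigma$ and $N\ge3$, the hypothesis
$\sigma\le(\eps/N)^C$ implies, for $C$ large enough, that
\begin{equation}\label{SMALL}
N\sigma^2\tau\le r^2/(8\tau).
\end{equation}

Divide time into rounds of length $\tau$. Condition on the past at the start of
a round, and suppose that the current configuration $p$ has $\cE(p)>\eps$. Let
$B$ be the closed ball of radius $r$ about $p$, and let
$\Delta:=\frac12\int(\|\dot p\|^2+\|\nabla\Phi\|^2)\,dt$, integrated over the
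round. If the solution leaves $B$ during the round, then $\Delta\ge r^2/(2\tau)$
by the Cauchy--Schwarz inequality. There are two cases.

{\it Case I.} We have $\|\nabla\Phi\|>\eta$ on $B\cap P_G$. A solution that
stays in $B$ then has $\Delta\ge\eta^2\tau/2\ge r^2/(2\tau)$, because
$\tau\ge4/\kappa$.

{\it Case II.} Some point of $B\cap P_G$ has $\|\nabla\Phi\|\le\eta$. By Lemma
\ref{ESCAPE}, the solution leaves $B$ with probability at least $1/2$.

In both cases the conditional expectation of $\Delta$ is at least
$r^2/(4\tau)$. By \eqref{ENERGY} and \eqref{SMALL}, $\cE$ drops by at least
$r^2/(8\tau)$ in conditional expectation. Let $J$ be the least $j\ge0$ with
$\cE(p(j\tau))\le\eps$. Summing over rounds and using $\cE\ge0$, we get
$\frac{r^2}{8\tau}\,\mathbb E[\min(J,m)]\le\cE(p(0))$ for every $m$. Hence
\[
\mathbb E[T_\eps]\le\tau\,\mathbb E[J]\le8\tau^2r^{-2}\,\cE(p(0)),
\]
which is the claimed bound.

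{\it Part 2.} Here $d^\emptyset=\bar d$ and $\cE=\Phi$. By C3,
$g_e'\ge1/(4\Lambda^3)$ within distance $1/(6\Lambda)$ of $\bar d_e$. So
$\Phi(p)\le\eps=1/(288\Lambda^5)$ implies
\[
|d_e-\bar d_e|\le1/(6\Lambda)\ \text{ for all }e,\qquad
\|d-\bar d\|^2\le8\Lambda^3\,\Phi(p).
\]
All slacks are then at least $1/(2\Lambda)$, and all lengths lie in
$[1/(2\Lambda),2\Lambda]$. On this compact family of triangles, the angles are
smooth functions of the side lengths, with derivatives bounded in terms of
$\Lambda$.

Consider the path $p_u$ at $u=0$. An edge occurs in at most two triangles of a
chain, once as a leg and once as a base. Hence each edge vector has speed
$O(\|d-\bar d\|_1)$, and each agent has speed $O(N\|d-\bar d\|_1)$. Since
$\|d-\bar d\|_1\le\sqrt{2N}\,\|d-\bar d\|$, the path has speed
$O(N^2\sqrt{\Phi(p)})$. On the other hand, \eqref{DESCENT} gives
$\frac{d}{du}\Phi(p_u)|_{u=0}\le-\Phi(p)$. Therefore, for some
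$C_2=C_2(\Lambda)$,
\[
\tfrac12\|\nabla\Phi(p)\|^2\ge\Phi(p)/(C_2N^4)\qquad
\text{whenever }\Phi(p)\le\eps .
\]
By \eqref{ENERGY}, $\dot\Phi\le-\Phi/(C_2N^4)+N\sigma^2$ on $\{\Phi\le\eps\}$.
For $C\ge C_2$ large enough we have $C_2N^5\sigma^2<\eps$, so this set is
forward invariant. Integrating the inequality completes the proof.
\end{proof}

The power $N^4$ in part 2 cannot be lowered. Take the strip of unit equilateral
triangles with $x_i=\frac12(i,\sqrt3\,(i\bmod2))$, and the law $1-1/x^2$ on
every edge. Give the agent at $(\alpha,\beta)$ the velocity
$(-2\alpha\beta,\alpha^2)$. Each edge length changes at rate at most $\sqrt3$,
so the Hessian form is $O(N)$ on this vector. In an infinitesimal rigid motion
the second component is affine in $\alpha$. The squared distance from our
vector to the rigid motions is therefore at least a constant times $N^5$. So
the slowest mode at this target decays at rate $O(N^{-4})$.

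\begin{proof}[Proof of Corollary \ref{UNIV}]
Let $T$ be a positive integer and $\sigma:=\exp(-T^{1/3})$. Then
$\sigma^2\le\sigma_j\le\sigma$ for $T\le j\le2T$. By \eqref{ENERGY},
$\cE(p(T))\le\cE(p(0))+bN$, where $b:=\sum_j\sigma_j^2<\infty$. Let $C'$ be the
constant of Theorem \ref{TIME}, and suppose that
\[
\sigma\le\Big(\frac{\eps}{2N}\Big)^{C'},\qquad
N\sum_{j\ge T}\sigma_j^2\le\frac\eps2,\qquad
\Big(\frac{2N}{\eps}\Big)^{C'}\frac{\cE(p(0))+bN}{T^{1/3}}\le\delta .
\]
Apply Theorem \ref{TIME} from time $T$ with accuracy $\eps/2$. The amplitudes
after time $2T$ do not affect the solution on $[T,2T]$, so we may freeze them
for this purpose. By Markov's inequality, $\cE\le\eps/2$ at some time in
$[T,2T]$ with probability at least $1-\delta$. By \eqref{ENERGY}, $\cE\le\eps$
from then on. All three conditions hold once $T$ exceeds a fixed power of
$N(1+\cE(p(0)))/(\eps\delta)$. As $\eps$ and $\delta$ are arbitrary,
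$\cE(p(t))\to0$ almost surely, and the solution converges to one of the
finitely many optimal orbits.
\end{proof}

\section{Conclusions}

On a triangulated Laman graph in the plane, the equilibria of a monotone
gradient law correspond to the minimizers of one convex function on the faces
of one polyhedral cone. This description gives a counting formula, sharp upper
bounds on the number of critical orbits of each index, and an exponential tail
for the convergence time. Under condition C3 and a small random disturbance,
the expected convergence time is polynomial from every initial condition.

Two questions are left open. The exponent in part 1 of Theorem \ref{TIME} is
large, and we have not tried to optimize it. We also do not know whether the
undisturbed flow converges in time polynomial in $N$ from a random initial
condition. For general functions with strict saddles, gradient descent need not
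do so \cite{Du}.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{SHARP}}

For a pattern $F$, let $y^F$ be the unique minimizer of $\Psi$ on
$\{d\in\R_+^E\mid a_c(d)=0\text{ for }c\in F\}$. No triangle inequality is
imposed here. Call $F$ {\it admissible} if $a_c(y^F)>0$ for all $c\notin F$,
and {\it blocked} if $a_c(y^F)<0$ for some $c$. By \eqref{KKT}, a critical $d$
with $S(d)=F$ exists if and only if $F$ is admissible, and then $d=y^F$. The
number of critical orbits is therefore
\[
W=\sum_{F\ \mathrm{admissible}}2^{n-|F|}.
\]
We add one vertex at a time, maintaining the property that every pattern is
admissible or blocked. For a single edge this holds, with $W=1$.

Suppose it holds for $G'$, with potential $\Psi'$ and count $W'$. Below, $F$
ranges over the patterns of $G'$, and $y^F$ refers to $G'$. Attach a vertex to
the edge $e$. Give the two legs target distances $\alpha,\beta$ and a common
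gain $\theta$. The interval $I:=(|\alpha-\beta|,\alpha+\beta)$ can be any
nonempty bounded open interval in $\R_+$. We choose it so that no $y_e^F$ is an
endpoint.

Viewed as a pattern of the new graph, $F$ has minimizer $(y^F,\alpha,\beta)$.
It is admissible if it was admissible in $G'$ and $y^F_e\in I$. Otherwise it is
blocked.

Next let $c$ be a corner of the new triangle, and let $y$ be the restriction to
$G'$ of the minimizer for $F\cup\{c\}$. Comparing with a fixed extension of
$y^F$ that has $a_c=0$ gives $\Psi'(y)\le\Psi'(y^F)+O(\theta)$. By compactness
of the sublevel sets and uniqueness of $y^F$, we get $y\to y^F$ as
$\theta\to0$. The other two slacks of the new triangle are automatically
positive. So for small $\theta$, the pattern $F\cup\{c\}$ is admissible if $F$
was, and blocked if $F$ was.

The property is thus maintained, and
\[
W=3W'+2W'_I,
\]
where $W'_I$ is the number of critical orbits of $G'$ with $d_e\in I$.

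For statement 1, let $I$ contain every $y^F_e$, including
$y^\emptyset_e=\bar d_e$. Then $W=5W'$, and the new triangle satisfies the
strict triangle inequalities. For statement 2, let $I$ contain no $y^F_e$. Then
$W=3W'$.

For statement 3, always attach the new vertex to a leg of the previous triangle,
and let $I$ contain $\bar d_e$ but no other value $y^F_e$. We claim that at each
step the only critical orbits of $G'$ with $d_e=\bar d_e$ are the target orbits.
This is true for a single edge. Assume it for $G'$, and consider an equilibrium
of the new graph in which one new leg has its target length. Force balance at
the new vertex shows that the other leg does too. The remaining agents then form
an equilibrium of $G'$, with $d_e$ in the closure of $I$. So $d_e=\bar d_e$, and
the equilibrium is a target configuration. This proves the claim. When the
$n$-th triangle is added we therefore have $W'_I=2^{n-1}$ and $W=3W'+2^n$, which
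gives $W=3^{n+1}-2^{n+1}$. \qed

\subsection{Proof of Lemma \ref{ESCAPE}}

Measure time from $j$. Let $A:=-H_q$, and let $v$ be a unit eigenvector for its
largest eigenvalue $\lambda_1\ge\kappa$. The points within $\gamma$ of the
spectrum of $A$ have total length at most $4N\gamma\le\kappa/8$. So we can
choose $\lambda\in[\kappa/4,\kappa/2]$ at distance at least $\gamma$ from the
spectrum. Let $Q$ be the quadratic form of Lemma \ref{CONE}.

Condition on the input after time 1. Suppose two values of the input on $[0,1)$
differ by $\rho v$, and that both solutions stay in $B$ until time $\tau$. As
$B$ is convex, Proposition \ref{SADDLE} shows that their difference satisfies
\[
\dot\xi=A\xi+\rho v\,\mathbf 1_{[0,1)}+\zeta,\qquad
\|\zeta\|\le\gamma\|\xi\|,\qquad\xi(0)=0.
\]
Put $\beta(t):=\int_0^te^{\lambda_1u}\,du$. On $[0,1]$, Gr\"onwall's inequality
gives $\|\xi(t)\|\le e^\gamma|\rho|\beta(t)\le2|\rho|\beta(t)$. Also
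$\|e^{A(1-t)}\|\beta(t)=e^{\lambda_1(1-t)}\beta(t)\le\beta(1)$. Variation of
constants then yields
\[
\xi(1)=\rho\beta(1)(v+v'),\qquad\|v'\|\le2\gamma .
\]
Since $\|A-\lambda\|\le2M$,
\[
Q(v+v')=(\lambda_1-\lambda)(1+2\langle v,v'\rangle)+Q(v')
\ge\frac\kappa2(1-4\gamma)-8M\gamma^2\ge\frac\kappa4 .
\]
As $\beta(1)\ge1$, we get $Q(\xi(1))\ge\kappa\rho^2/4$. Apply Lemma \ref{CONE}
on $[1,\tau]$, and use $\|\xi(\tau)\|\le2r$ and the definition of $\tau$:
\[
4Mr^2\ge Q(\xi(\tau))\ge e^{\kappa(\tau-1)/2}\,\frac{\kappa\rho^2}4
\ge\Big(\frac{8NM}{\kappa\sigma^2}\Big)^2\frac{\kappa\rho^2}4 .
\]
Hence $|\rho|\le\sigma^2/(2N)\le\sigma_j/(2N)$.

So the set of first inputs that keep the solution in $B$ meets each line
parallel to $v$ in a set of length at most $\sigma_j/(2N)$. The projection of
the cube $[-\sigma_j,\sigma_j]^{2N}$ onto $v^\perp$ has volume
$\|v\|_1(2\sigma_j)^{2N-1}\le\sqrt{2N}\,(2\sigma_j)^{2N-1}$. By Fubini's
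theorem, the conditional probability of staying in $B$ is at most
$\sqrt{2N}/(4N)<1/2$. \qed

\end{document}
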